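# A Tameness Criterion for Holonomic Functions and Probabilistic Constrained Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines when holonomic functions, the solutions of linear differential systems in several variables, are tame. Any family of them, with no restriction on the singularities, either generates an o-minimal structure over $\mathbb R_{\rm an,exp}$ or defines the integers. The first case occurs exactly when no function derived from the family oscillates along an arc. A condition on Stokes data, called balance, selects a class that is o-minimal and, for systems with semialgebraic coefficients, closed under parametric integration. No further holonomic function with real local powers can be added to this class without defining the integers. Consequently, a probabilistic constrained program with semialgebraic data and a balanced density of algebraic type has a tame quantile function. Finiteness, stability, and approximation rates for its feasible domain follow.**

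***Index Terms*—Holonomic function, o-minimal structure, probabilistic constraints, quantile function, Stokes phenomenon.**

## I. Introduction

A probabilistic constrained program (PCP) minimizes a cost over the decisions that satisfy a random constraint with a prescribed probability [1]. Such programs are usually solved through a surrogate, such as an empirical probability [2] or a smoothed empirical quantile [3]. Shen *et al.* [4] fit a neural network to the empirical quantile. They observe that the feasible domain need not inherit the structure of the constraint and that the probability has no tractable formula. Their convergence theorem assumes strict feasibility near an optimum and gives no rate. Behind these points lies a basic question: for which distributions is a probabilistic constraint a well-behaved function of the decision?

In nonconvex optimization, the usual substitute for a formula is definability in an *o-minimal* structure, one whose definable subsets of $\mathbb R$ are finite unions of points and intervals [5]. It yields finite topology, the Kurdyka–Łojasiewicz (KL) inequality [6], [7], and error bounds [8]. However, integration is not a definable operation. Integrals of globally subanalytic functions and their logarithms are tame [9], [10]. Kaiser studied tameness of more general measures [11], and Kaiser and Ruppert obtained partial results for Gaussian measures [12].

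Most classical densities are holonomic. O-minimality is known for Pfaffian functions [13], for series summable in the real direction [14], and for regular singular systems with monodromy eigenvalues of modulus one [15]. Miller classified the structures generated by trajectories of linear vector fields [16]. Closest to this work, Rolin, Sanz, and Schäfke [17] treated irregular equations in one variable under conditions on eigenvalues and Stokes multipliers. They found solutions that are o-minimal separately but not jointly.

This article gives a necessary and sufficient criterion for arbitrary holonomic families in any number of variables. It then identifies a tame class that is closed under integration. The proof uses the normal forms of Kedlaya and Mochizuki [18]–[20], the canonical splittings described by Boalch [21], and Lion's form [22] of Wilkie's theorem [23]. It adapts arguments of Khovanskii [24], Kurdyka [6], Ax [25], and Blázquez-Sanz *et al.* [26].

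Section II states the problem and the results. Section III proves the criterion, and Section IV studies balanced functions. Section V returns to PCPs, and Section VI concludes.

## II. Problem Formulation

### A. Programs and Holonomic Functions

The program under study is

$$\min_{u\in\mathcal U_\alpha}J(u),\qquad \mathcal U_\alpha=\{u\in\mathcal U: F(0,u)\ge1-\alpha\},\tag{1}$$

where $F(\gamma,u)=\Pr\{\max_jh_j(u,\delta)\le\gamma\}$. Its quantile function is $Q^{1-\alpha}(u)=\inf\{\gamma:F(\gamma,u)\ge1-\alpha\}$.

Throughout, *subanalytic* means globally subanalytic, and definability allows real parameters. An *arc* in $U$ is a subanalytic curve $\xi:(0,r)\to U$, considered as $\tau\to0^+$. A germ *oscillates* if it changes sign infinitely often.

A function on an open subanalytic set $U\subseteq\mathbb R^n$ is *holonomic* if it is an entry of an analytic vector $Y$ with

$$dY=AY,\tag{2}$$

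where $A$ is a matrix of 1-forms with analytic subanalytic coefficients. It is of *algebraic type* if $U$ and $A$ can be taken semialgebraic. Functions are real unless stated otherwise.

A *real expansion* of $f$ on $(0,r_0)\times U$ is an asymptotic expansion

$$f(s,x)\sim\sum_{r,k}c_{r,k}(x)\,s^r\log^ks,\qquad s\to0^+,\tag{3}$$

that can be differentiated termwise in all variables. Here $k$ is bounded, and $r$ runs through finitely many real translates of $\mathbb N$.

A class of holonomic functions is *closed* if it has the following properties.

1) It contains every analytic subanalytic $b$, as well as $e^b$ and, for $b>0$ and $r\in\mathbb R$, $\log b$ and $b^r$.
2) It is stable under sums, products, derivatives, and substitution of analytic subanalytic maps.
3) With a function having a real expansion, it contains each coefficient on any open subanalytic set where that coefficient is holonomic.

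### B. Balanced Functions

Let $\mathcal D$ be the ring of germs at $0^+$ of complex solutions of linear differential equations with convergent Puiseux coefficients. After ramification, the solution space of such an equation decomposes near each direction $\theta=\arg\tau$ as $\mathcal H=\bigoplus\mathcal H_\phi$. The *exponents* $\phi$ are polynomials in $1/\tau$ without constant term. A nonzero element of $\mathcal H_\phi$ is asymptotic to $e^{-\phi}$ times a nonzero series $\sum c_{r,k}\tau^r\log^k\tau$, with complex $r$.

Write $\phi<_\theta\phi'$ if the leading term of $\phi'-\phi$ has positive real part in direction $\theta$. Write $\phi\to_\theta\phi'$, and call $\theta$ *singular*, if that term is real and positive. A *local splitting* at $\theta$ is a decomposition obtained from the one above by a matrix $1+N$, where $N$ maps $\mathcal H_\phi$ into the pieces with $\phi<_\theta\phi'$. A *Stokes system* is a local system on the circle with an atlas of local splittings related in this way.

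*Fact 1 ([21, Th. 1.1]):* A Stokes system has exactly one family of decompositions, one on each interval between consecutive singular directions, with the following properties. Each is a local splitting on the closed interval. The two adjacent to $\theta$ differ by $1+N$, with $N$ supported on the pairs $\phi\to_\theta\phi'$.

These are the *canonical splittings*. A *morphism* is a map $\pi$ of local systems that is block triangular in local splittings. When the target is a solution space, this means that $\pi(\mathcal H_\phi)=O(|\tau^{-N}e^{-\phi}|)$ near each direction. Morphisms preserve canonical splittings: apply uniqueness to the automorphism $(y,y')\mapsto(y,y'+\pi y)$ of the direct sum.

Let $\mathcal H^\pm$ be the canonical splittings just above and just below direction $0$. Refining $\mathcal H^+_\phi$ by $\kappa=\operatorname{Im}r$ gives

$$\mathcal D=\bigoplus\mathcal D_{\phi,\kappa}.$$

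By uniqueness, this grading respects ramification, products, derivatives, and real changes of parameter.

Call $e^{-\phi}\tau^{i\kappa}$ *admissible* if $\operatorname{Im}\phi\to+\infty$, or if $\operatorname{Im}\phi$ is bounded and $\kappa=0$. The sum $\mathcal W$ of the admissible pieces is a differential ring. A real or complex holonomic function is *balanced* if all its derivatives, including itself, restrict to elements of $\mathcal W$ along every arc. For example, $e^q\prod b_j^{r_j}$ is balanced for real subanalytic $q$, positive subanalytic $b_j$, and real $r_j$.

A holonomic function has *real powers* if, along every arc, each of its derivatives satisfies a real equation whose formal solutions involve only real $r$.

### C. Main Results

*Theorem 1:* Let $\mathcal F$ be any family of holonomic functions, and let $\mathbb R_{\mathcal F}$ be the expansion of $\mathbb R_{\rm an,exp}$ by $\mathcal F$. The following are equivalent.

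1) $\mathbb R_{\mathcal F}$ is o-minimal.
2) $\mathbb R_{\mathcal F}$ does not define $\mathbb Z$.
3) No member of the smallest closed class containing $\mathcal F$ oscillates along an arc.

*Theorem 2:* Let $\mathbb R_{\rm bal}$ be the structure generated by the real balanced functions.

1) $\mathbb R_{\rm bal}$ is o-minimal.
2) If a holonomic $f$ has real powers and is not balanced, then $(\mathbb R_{\rm bal},f)$ defines $\mathbb Z$.
3) Let $f(x,t)$ be balanced of algebraic type on a dense open semialgebraic subset of $\mathbb R^{n+1}$, and integrable in $t$ for almost every $x$. Then the improper integral $\int f(x,t)\,dt$ exists and is balanced of algebraic type on a dense open semialgebraic subset of $\mathbb R^n$.

## III. Arc-Based Tameness Analysis

### A. Generic Points and Normal Forms

Let ${}^*\mathbb R$ be a highly saturated elementary extension of $\mathbb R$ with all its functions and relations. For a tuple $z$, let $\langle z\rangle$ be the field of values at $z$ of subanalytic functions. A point $x\in{}^*\mathbb R^n$ is *generic* if it lies in no subanalytic set of dimension less than $n$.

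Every field $K=\langle z\rangle$ is generated by a generic tuple, called a *basis*, of length $\dim K$. Let $\Omega_K$ be the $K$-vector space freely spanned by the differentials of a basis. The map $d:K\to\Omega_K$ obeys the chain rule for analytic subanalytic maps.

Fix a generic $x$ with $n\ge1$, and put $E=\langle x\rangle$. Germs at $x$ are taken on subanalytic neighborhoods, so $E$ is the field of subanalytic germs. Let $O\subset{}^*\mathbb R$ be the convex hull of $E$, and let $v$ be its valuation. Elements with $v\ge0$ are *moderate*, and those with $v>0$ are *flat*.

*Fact 2 ([27]–[29]):*

1) Given finitely many nonzero $b\in E$, there is a basis $\epsilon$ of positive infinitesimals, called a *chart*, in which each $b=\epsilon^\mu u(\epsilon)$. Here $u$ is a convergent series, $u(0)\ne0$, and $\mu$ or $-\mu$ lies in $\mathbb N^n$. A small quadrant $(0,r)^n$ can be required to map into any given subanalytic neighborhood of $x$.
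2) Let $K\supseteq E$ be closed under subanalytic functions. A maximal such subfield $k$ of $K\cap O$ containing $E$ maps isomorphically onto the residue field of $K$. If $\dim K$ is finite, then

$$\dim K\ge\dim k+\dim_{\mathbb Q}v(K^\times).\tag{4}$$

The field $E$ has finitely many scales [28]. Hence a chart can be chosen so that every moderate element is bounded by a negative power of its smallest coordinate. Laurent expansion in a chart also shows that every closed 1-form over $E$ has a primitive in

$$\mathcal I=E+\operatorname{span}_{\mathbb R}\log E_{>0}.$$

*Fact 3 ([18]–[20]):* Every integrable system over $E[i]$ is meromorphic in a suitable chart and has, on a polysector around each direction $\theta\in(\mathbb R/2\pi\mathbb Z)^n$, a fundamental matrix

$$\Phi(\epsilon)\,\epsilon_1^{L_1}\cdots\epsilon_n^{L_n}\,e^{-\Psi(\epsilon)}.\tag{5}$$

The matrix $\Psi=\operatorname{diag}(\phi)$ is meromorphic. The constant matrices $L_j$ commute with each other and with $\Psi$. The matrices $\Phi^{\pm1}$ are monomials times holomorphic matrices whose derivatives are all bounded.

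The cited results give (5) after blowing up an ideal and ramifying. A chart that monomializes the real and imaginary parts of its generators, and their ratios, lifts to the blow-up. The form (5) survives further changes of chart. We may therefore merge exponents that differ by holomorphic functions and monomialize the exponents, their differences, and the real parts of both.

Let $\mathcal D_x$ be the ring of complex holonomic germs at $x$. For $0\ne f\in\mathcal D_x$, choose among the derivatives of $f$ a basis $Y$ of their span. It solves an integrable system and does not vanish at $x$. Thus

$$\nu(f)=\min_\beta v(\partial^\beta f(x))=v(|Y(x)|)$$

is well defined. By Gauss's lemma for Taylor series, $\nu$ is a valuation. It is trivial on $E$ and satisfies $\nu(\partial_jf)\ge\nu(f)$.

Call $\phi$ *present* if $Y$ has a nonzero component on the corresponding columns of (5) at $\theta=0$. Let $a=a_f\in E$ be a smallest real part of a present exponent, up to bounded terms. On a small quadrant, for some $N$,

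$$(\epsilon_1\cdots\epsilon_n)^Ne^{-a}\le|Y|\le(\epsilon_1\cdots\epsilon_n)^{-N}e^{-a}.\tag{6}$$

In particular, $\nu(e^af)=0$.

### B. Expansion of Nonoscillating Functions

*Lemma 1:* Let $0\ne f\in\mathcal D$ be real, and let $a$ be the smallest real part of its exponents. Either $e^af$ has a nonzero real expansion, or a function

$$g=\frac{e^af-\sum c_j\tau^{r_j}\log^{k_j}\tau}{\tau^r\log^k\tau},$$

with finitely many real constants, oscillates. In the second case, $(\mathbb R_{\rm an,exp},f)$ defines $\mathbb Z$.

*Proof (Lemma 1):* The function $e^af$ has an expansion in terms $c\,e^{i\psi}\tau^r\log^k\tau$, with real $r$ and phases $\psi=-\operatorname{Im}\phi+\kappa\log\tau$. For $\psi\ne0$, integration by parts shows that the mean of $e^{i\psi}$ over $[\tau/T,\tau]$, with respect to $d\tau/\tau$, is $O(1/\log T)$, uniformly for small $\tau$. Hence a nontrivial finite sum $\sum c_\psi e^{i\psi}$ has mean square bounded away from zero for large $T$. In particular, these expansions are unique, and the terms of a real function occur in conjugate pairs.

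Suppose that a nonzero phase occurs, and take the largest scale $\tau^r\log^k\tau$ at which one does. Subtracting the phase-free terms of at least this size gives

$$g=\sum_{\psi\ne0}c_\psi e^{i\psi}+o(1).$$

This function is bounded, has small mean, and has mean square bounded below. For large $T$, it therefore changes sign in every interval $[\tau/T,\tau]$ near zero.

In the coordinate $1/\log(1/\tau)$, its zeros form a bounded nowhere dense set of upper Minkowski dimension at least $1/2$. By [30], an expansion of the real field that defines a bounded nowhere dense subset of $\mathbb R$ of positive upper Minkowski dimension defines $\mathbb Z$. □

Until the proof of Theorem 1, $\mathcal A$ is a closed class with no member oscillating along an arc. Its ring of germs at $x$ is $\mathcal A_x$.

*Lemma 2:* Let $0\ne f\in\mathcal A_x$, with a chart and $a$ as in (6). Then $e^af$ has a nonzero real expansion in $\epsilon_1$, with coefficients in $\mathcal A_{(\epsilon_2,\dots,\epsilon_n)}$. There is an $N$ such that, for every $M$, some partial sum leaves a remainder that is, together with its gradient,

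$$O\big(\epsilon_1^M(\epsilon_2\cdots\epsilon_n)^{-N}\big).$$

*Proof (Lemma 2):* Apply Lemma 1 to the entries of $Y$ on lines parallel to the $\epsilon_j$-axis. Only its first case can occur. Present exponents with a common polar part on such a line contribute a nonzero series, since $\Phi$ is invertible. By uniqueness of expansions, if $\operatorname{Re}\phi-a$ has no pole in $\epsilon_j$, then neither has $\phi-a$.

For present $\phi$, the function $\operatorname{Re}\phi-a$ is bounded or is a positive unit times a monomial with poles. It follows that all derivatives of $e^{a-\phi}$ are bounded on the quadrant. Thus $e^af$ is a finite sum of powers and logarithms of the coordinates times functions smooth on the closed quadrant. Taylor's formula gives the expansion and the remainder bound. Nonreal powers of $\epsilon_1$ cancel by Lemma 1. The expansion is nonzero, since otherwise that of $e^aY$ would vanish, contrary to (6).

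It remains to show that the coefficients are holonomic. Order the terms by size, and suppose that the earlier coefficients satisfy equations with convergent coefficients in each variable. After subtracting those terms, we obtain, for each $j\ge2$, an annihilating operator $\sum_lp_l(\epsilon)\partial_j^l$. The convergent series $p_l$ can be taken not all divisible by $\epsilon_1$. Then $\sum_lp_l|_{\epsilon_1=0}\,\partial_j^l$ annihilates the next coefficient. □

### C. Finiteness Modulo Flat Terms

A zero of a square system is *regular* if the Jacobian is invertible there. Let $\mathcal R$ be an algebra of analytic functions on $\mathbb R^N$ that contains the coordinates and is closed under derivatives. Call it *finite* if every square system in $\mathcal R[w]$, for any tuple $w$ of new variables, has finitely many regular zeros. A *regular set* is defined by strict inequalities and equations from $\mathcal R[w]$, the equations having independent differentials on the set.

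*Lemma 3:* Let $\mathcal R$ be finite.

1) If $\ell$ is analytic and $\partial_j\ell=p_j(z,\ell)$ with $p_j\in\mathcal R[s]$, then $\mathcal R[\ell]$ is finite.
2) Let $a,b_1,\dots,b_r\in\mathcal R[w]$, with the $b_j$ bounded on a regular set $Z$. If $|da|\le\sum|db_j|$ on tangent vectors to $Z$, then $a$ is bounded on $Z$.

*Proof (Lemma 3):* First, a regular set has finitely many components. Replace each inequality $g>0$ by $w^2g=1$ to obtain a closed manifold covering it. The squared distance to almost every point is a Morse function and attains a minimum on each component. Its critical points, with their Lagrange multipliers, are regular zeros of a square system.

For 1), the regular zeros of $g(z,\ell(z))$ lie on the regular curve

$$g(z,s)=0,\qquad\det(\partial_zg+\partial_sg\,p)\ne0.$$

The form $ds-p\,dz$ never vanishes on this curve. At all zeros of $s-\ell(z)$ on one component, the derivative therefore has the same nonzero sign. Hence each component contains at most one zero.

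For 2), the set $a(Z)$ is a finite union of intervals, so it suffices to bound its measure. By Sard's and Fubini's theorems, some squared distance is a Morse function on almost every level set of $a$ in the closed manifold. The nondegenerate solutions of the Lagrange equations, with the level as an extra unknown, form a regular curve $\Gamma$. Its image under $a$ covers almost all of $a(Z)$.

Each set $\Gamma\cap\{db_j\ne0\}$ has finitely many components, and $b_j$ is bounded and monotone on each. Therefore $\int_\Gamma|da|\le\sum\int_\Gamma|db_j|<\infty$. □

We prove the following statement by induction on $n$.

**$H(n)$:** Consider a square system in variables $(x,y)$ on an open subanalytic set, with $x\in\mathbb R^n$. If its equations are polynomials in members of $\mathcal A$ depending only on $x$, with analytic subanalytic coefficients, then it has finitely many regular zeros.

The statement $H(0)$ is subanalytic finiteness. Assume $H(n')$ for $n'<n$, and let $x\in{}^*\mathbb R^n$ be generic.

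Choose a maximal subfield $\mathbf k\supseteq E$ of $O$ as in Fact 2. For moderate $c$, let $c^\circ\in\mathbf k$ be the element with $c-c^\circ$ flat. For $f\in\mathcal A_x$ with $\nu(f)\ge0$, and for $0<b\in\mathbf k$, put

$$\bar\omega_f=d(f(x)^\circ)-\sum_j\partial_jf(x)^\circ\,dx_j,\qquad\bar\lambda_b=d((\log b)^\circ)-\frac{db}b.\tag{7}$$

Forms are computed in any finite-dimensional subfield containing the elements involved.

*Lemma 4:* If $c\in\mathbf k$ and $dc$ lies in the $\mathbf k$-span of the forms (7), then $c\in\mathbb R$.

*Proof (Lemma 4):* Suppose that $c\notin\mathbb R$. If $c$ is finite, replace it by the reciprocal of its difference from its standard part. Thus $c$ is infinite.

Take a common chart for the finitely many $f$ involved. Let $\epsilon_1$ be its smallest coordinate, chosen so that its negative powers bound $O$. Extend $\epsilon$ to an infinitesimal basis $z$ of a field containing all the data.

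Up to sign and flat terms, each form (7) is the differential at $z$ of a function

$$g_i=f-\beta(z)\quad\text{or}\quad g_i=\log b(z)-\beta(z),$$

where $b,\beta$ are subanalytic and $g_i(z)$ is flat. By Lemma 2, for each $M$ we can replace $g_i$ by a function $\tilde g_i$ such that, at $z$,

$$0<|\tilde g_i|\le\epsilon_1^M,\qquad|\nabla\tilde g_i-\nabla g_i|\le\epsilon_1^M.$$

A high power of $\epsilon_1$ is added, if necessary, to make the value nonzero.

The $\tilde g_i$ involve members of $\mathcal A$ in only $n-1$ variables, subanalytic functions, and exponentials, logarithms, and real powers of subanalytic functions. Identify a cell around $z$ with a Euclidean space. By $H(n-1)$ and Lemma 3(1), these functions lie in a finite algebra.

Put $\sigma_i=|\tilde g_i|^{1/2}$. The coefficients expressing $dc$ are bounded by a fixed negative power of $\epsilon_1$, and $d\tilde g_i=\pm2\sigma_i\,d\sigma_i$. Hence, for large $M$, at $z$ we have

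$$dc=\sum q_i\,d\sigma_i+\sum q_j'\,dz_j,\qquad|q_i|,|q'_j|,|z_j|<1,\quad0<\sigma_i<1.$$

These conditions and $\sigma_i^2=\pm\tilde g_i$ define a regular set in $(z,\sigma,q,q')$. By Lemma 3(2), $c$ is bounded on it by a real constant. Transfer to ${}^*\mathbb R$ gives a contradiction. □

### D. Removal of the Flat Terms

Let $\mathcal X=E[\mathcal I,e^{\mathcal I}]\subseteq\mathcal A_x$. A bar over a germ or a ring denotes its residue with respect to $\nu$.

*Lemma 5:* Let $0\ne u\in\operatorname{Frac}\mathcal A_x[i]$ and $I\in\mathcal I+i\mathcal I$ satisfy $\nu(du/u-dI)>0$. Then $e^I\in\mathcal X[i]$, and $\nu(ue^{-I}-C)>0$ for some $C\in\mathbb C^\times$.

*Proof (Lemma 5):* Write $u=g/h$. By (6), after changing $I$ by an element of $E$, we may assume that $\nu(g)=\nu(h)=0$.

Choose $\beta$ with $\partial^\beta h(x)$ not flat. The hypothesis gives $e^I\partial^\beta(e^{-I}g)=u\,\partial^\beta h$ up to terms of positive valuation. Replacing $g$ and $h$ accordingly, we may assume that $h(x)$ is not flat. Then $u(x)$ is not flat either, since otherwise the differential equation would make all its derivatives flat.

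Put $c=u(x)^\circ$. The form $dc/c-dI$ lies in the complex span of (7). Taking real and imaginary parts, Lemma 4 shows that

$$(\log|c|-\operatorname{Re}I(x))^\circ\quad\text{and}\quad\arg c-\operatorname{Im}I(x)^\circ$$

are real numbers. This gives $C$ and shows that $\operatorname{Im}I(x)$ is finite.

Now take a chart in which (6) holds for $g$ and for $g'=g-Ce^Ih$, if $g'\ne0$. Monomialize the positive infinite element $a_{g'}-a_g$. Consider a point $\tilde x$ with coordinates $\tilde\epsilon_j=\tau^{m_j}$, where $\tau$ is infinitesimal and the $m_j>0$ are rationally independent. This point is generic, and (6) gives $\nu(g')>\nu(g)$ there. The hypothesis of the lemma therefore holds at $\tilde x$, so $\operatorname{Im}I(\tilde x)$ is finite.

We may write $\operatorname{Im}I$ as a monomial times a unit, plus an analytic function, plus $\sum c_j\log\epsilon_j$. Finiteness for all these $m$ excludes a pole and forces every $c_j=0$. Thus $\operatorname{Im}I$ is bounded and subanalytic, and $e^{i\operatorname{Im}I}\in E[i]$. □

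*Remark 1:* If $\nu(u)\ge0$ and $\nu(du-dI)>0$, then $\bar u-\bar I\in\mathbb C$. Indeed, either this residue is zero, or Lemma 5 applies to $u-I$ with exponent zero.

*Lemma 6:* Let $B\subseteq\mathcal A_x$ be a finitely generated $E$-algebra closed under derivatives, and let $m=\operatorname{trdeg}(B\mathcal X/\mathcal X)$. Then $B\mathcal X$ contains $f_1,\dots,f_m$ of valuation zero whose residues are algebraically independent over $\bar{\mathcal X}$.

*Proof (Lemma 6):* The graded ring $\operatorname{gr}_\nu\mathcal A_x[i]$ is a differential domain. The constants of its fraction field are $\mathbb C$. Indeed, the leading homogeneous quotient of a constant is constant, and by Lemma 5 it is a complex number. If subtraction of that number left a nonzero element, its leading quotient would be a constant of nonzero degree, which Lemma 5 excludes.

By uniqueness of Picard–Vessiot rings [31], there is a differential embedding $\iota:\operatorname{gr}_\nu\mathcal A_x[i]\to\mathcal D_x$ over $E[i]$.

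For a finite-dimensional differential submodule $M\subset\mathcal A_x$, let $[M]$ be the $E[i]$-span of the entries of a fundamental matrix. The module $\operatorname{gr}M$ has the same dimension as $M$ and is a direct sum of subquotients of $M$. Hence $\iota(\operatorname{gr}M)\subseteq[M]$. In particular, $\iota(\operatorname{gr}\mathcal X)\subseteq\mathcal X[i]$.

Let $P$ be the Picard–Vessiot ring of a module generating $B$. Choose

$$\mathcal X_0=E[\log b_1,\dots,\log b_r,e^{\pm I_1},\dots,e^{\pm I_s}],\qquad I_l\in E+\sum_j\mathbb R\log b_j,\tag{8}$$

so large that $P$ has the same transcendence degree over $\mathcal X_0$ as over $\mathcal X$. Elements of $P\mathcal X_0$ that are independent over $\mathcal X_0$ then remain independent over $\mathcal X$.

Let $M\ni1$ be a differential module generating $B\mathcal X_0$, and put $R=\iota(\operatorname{gr}B\mathcal X_0)$. Let $t,t',t''$ be the transcendence degrees over $E$ of $B\mathcal X_0$, $R$, and $P\mathcal X_0$. Choose $t''-t'$ elements of $[M]$ independent over $R$, and multiply $\iota(\operatorname{gr}M^d)$ by their monomials of degree at most $d$. As $d\to\infty$, this gives

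$$d^{\,t}d^{\,t''-t'}\lesssim\dim[M]^{2d}\lesssim d^{\,t''}.$$

Thus $t'\ge t$, and $R$ has transcendence degree at least $m$ over $\mathcal X$. Choose $m$ homogeneous elements with independent images, and normalize their representatives by the exponentials in (6). □

The next lemma adapts the Lie algebra argument of [26] to subanalytic fields. Call a positive element *appreciable* if it and its reciprocal are finite.

*Lemma 7:* Let $f_1,\dots,f_m$ be as in Lemma 6. Let $b_1,\dots,b_l\in\mathbf k$ be positive, with no nontrivial product of integer powers appreciable. Suppose that $k=\langle z\rangle\subseteq\mathbf k$ contains $E$, the $b_j$, the $(\log b_j)^\circ$, and all $\partial^\beta f_j(x)^\circ$. Then

$$\dim k\ge m+l+1.\tag{9}$$

*Proof (Lemma 7):* We use the Kolchin–Kovacic theorem [31]. Over an algebraically closed differential field with constants $\mathbb C$, suppose that a connection has matrices in the Lie algebra of a connected algebraic group. Its Galois group then embeds in that group, and a gauge transformation in that group reduces the matrices to the Galois Lie algebra. In this reduced form, horizontal vectors are constant invariant vectors, and stable subspaces of tensor constructions come from constant invariant subspaces.

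*Step 1: The connection.* Let $y$ be a basis of the span of the derivatives of the $f_j$, with $dy=Ay$. After a gauge transformation over $E[i]$, the matrix $A$ takes values in the Lie algebra $\mathfrak g$ of its connected Galois group $G$.

Put $L=k[i]$, and let $\Theta$ be the dual of $\Omega_k\otimes L$, acting by derivations on $L$. The Galois group over $(L,\Theta)$ is still $G$, because a subanalytic germ that depends only on $x$ belongs to $E$.

Enlarge $A$ to $\tilde A$ by the diagonal blocks $\left(\begin{smallmatrix}0&db_j/b_j\\0&0\end{smallmatrix}\right)$, and put

$$s=\big(y(x)^\circ,\ ((\log b_j)^\circ,1)_{j\le l}\big).$$

Apart from zero entries, $\nabla s=ds-\tilde As$ consists of the forms $\bar\omega_y$ and $\bar\lambda_{b_j}$. Its kernel $\Theta_0\subseteq\Theta$ is closed under brackets. By Lemma 4, the constants of $\Theta_0$ are $\mathbb C$. In particular, $\Theta_0\ne0$.

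*Step 2: The forms $\bar\lambda_{b_j}$ are independent.* Take a shortest relation $\sum c_j\bar\lambda_{b_j}=0$ with one coefficient equal to one. These forms are closed and annihilate $\Theta_0$. Lie differentiation along $\Theta_0$ shows that all $c_j$ are constant.

Hence $\sum c_j\,db_j/b_j$ is exact over $L$. In a chart of $k$ with $b_j=\epsilon^{\mu_j}u_j$, taking residues gives $\sum c_j\mu_j=0$. The $\mu_j$ then satisfy an integer relation, which produces an appreciable product. This is a contradiction.

*Step 3: The rank of $\nabla s$.* Apply a gauge transformation in $(G\times\mathbb G_a^l)(L)$ that reduces $\tilde A|_{\Theta_0}$ to its Galois Lie algebra $\mathfrak g_0$. The vector $s$ becomes constant and is killed by $\mathfrak g_0$. Let $w$ be its first block.

Integrability reads

$$D\tilde A(D')-[\tilde A(D),\tilde A(D')]=D'\tilde A(D)+\tilde A([D,D']).\tag{10}$$

Taking $D\in\Theta_0$ shows that $\mathfrak g_0\otimes L+\tilde A(\Theta)$ is stable under the adjoint connection along $\Theta_0$. It therefore equals $\mathfrak h\otimes L$ for a constant $\mathfrak g_0$-invariant space $\mathfrak h$. Taking arbitrary $D$ in (10) shows that $\mathfrak h$ is a Lie algebra.

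The projection of $\mathfrak h$ to $\mathfrak g$ has algebraic hull $\mathfrak g$, since the Galois group over $L$ is $G$. A linear Lie algebra and its algebraic hull have the same derived algebra [32]. Hence $\mathfrak h\supseteq[\mathfrak g,\mathfrak g]\oplus0$. The image of $\nabla s$ is $(\mathfrak h\otimes L)s$, so Step 2 gives

$$\dim k\ge1+l+\dim[\mathfrak g,\mathfrak g]w.$$

*Step 4: The orbit has dimension at least $m$.* Before the last gauge transformation, $y(x)^\circ\in G(L)w$. If a polynomial $p$ vanishes on $Gw$, every derivative of $p(y)$ is a combination of such polynomials and is therefore flat at $x$. Thus $\bar y$ lies in the closure of $Gw$. It lies in the orbit itself because its specialization $y(x)^\circ$ does.

Consider the map

$$Gw\longrightarrow G/G_w[G,G]\cong\mathbb G_a^p\times\mathbb G_m^q.$$

Its fibers have dimension $\dim[\mathfrak g,\mathfrak g]w$. Each coordinate $\bar u$ of the image of $\bar y$ satisfies $d\bar u=\eta$ or $d\bar u=\bar u\eta$, where $\eta$ is a character of $\mathfrak g$ applied to $A$. This is a closed form over $E[i]$. By Lemma 5 and Remark 1, $\bar u\in\bar{\mathcal X}[i]$. Hence $m\le\dim[\mathfrak g,\mathfrak g]w$. □

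*Proof (Theorem 1):* Statement 1) implies 2). Every member of the closed class generated by $\mathcal F$ is definable in $\mathbb R_{\mathcal F}$, so Lemma 1 shows that 2) implies 3). Assume 3), and call that class $\mathcal A$.

Suppose that $H(n)$ fails for a least $n$. Then some system has a nonstandard regular zero $(x,y)$. The point $x$ is generic. Otherwise, we could restrict to a cell of smaller dimension containing $x$, select a square subsystem, and contradict the induction hypothesis.

Let $B$ be the differential $E$-algebra generated by the members of $\mathcal A$ in the system. Take $m$ and $f_1,\dots,f_m$ from Lemma 6. Adjoin to $B$ a ring $\mathcal X_0$ of the form (8), so large that $f_j\in B$ and $\operatorname{trdeg}(B/\mathcal X_0)=m$. Put $K=\langle B(x)\rangle$, and define the exact counterparts of (7) by

$$\omega_f=d(f(x))-\sum_j\partial_jf(x)\,dx_j\in\Omega_K,\qquad f\in B.$$

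Let $\Lambda$ be the group generated by the $b_j$ and $e^{I_l(x)}$ in (8), and let $\rho$ be its rank modulo appreciable elements. The homomorphism $b\mapsto d(\log b)-db/b$ on $\Lambda$ kills appreciable elements, since $\log$ is subanalytic on compact subintervals of $(0,\infty)$. Its image spans a space containing $\omega(\mathcal X_0)$. Hence $\operatorname{rank}\omega(\mathcal X_0)\le\rho$.

Write $B=\mathcal X_0[Y_1,\dots,Y_N]$ with $dY=AY$. The ideal of relations among the $Y_j$ is stable under total differentiation. Consequently, the $(N-m)$-minors of its Jacobian with respect to $Y$ generate a nonzero differential ideal of $B$. Such an ideal cannot vanish at $x$, because every nonzero holonomic germ has a nonzero derivative there. Applying the derivation $\omega$ to the relations gives

$$\operatorname{rank}\omega(B)\le m+\rho.\tag{11}$$

Choose $k\subseteq K$ as in Fact 2, and choose $\mathbf k\supseteq k$. Write $\rho=l+\operatorname{rank}v(\Lambda)$. There are $l$ elements of $\Lambda$ of valuation zero that are independent modulo appreciable elements. Apply Lemma 7 to their representatives in $k$. By (4) and (9),

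$$\dim K\ge m+\rho+1.$$

By (11), some nonzero linear form $D$ on $\Omega_K$ annihilates $\omega(B)$. Since $x$ and $B(x)$ generate $K$, we have $D(dx)\ne0$. Extend $D$ to the field $\langle K,y\rangle$. The chain rule places $(D(dx),D(dy))$ in the kernel of the Jacobian, a contradiction. Thus $H(n)$ holds for all $n$.

Lion's theorem [22] concerns algebras of analytic functions on the spaces $\mathbb R^n$ that contain the affine functions and are closed under derivatives, affine substitutions, and reciprocals of nowhere vanishing elements. If every square system has finitely many regular zeros, these algebras generate an o-minimal structure. Apply it to the quotients $f/g$ of total members of $\mathcal A$, with $g$ nowhere zero.

The resulting structure contains $\mathbb R_{\rm an,exp}$. It also defines every member of $\mathcal A$, because a subanalytic domain is a finite union of analytic cells, each subanalytically diffeomorphic to a Euclidean space. □

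## IV. Analysis of Balanced Functions

### A. One Splitting for All Arcs

Consider a system in two variables in normal form (5). For $\phi'-\phi=\epsilon^{-\mu}u(\epsilon)$, define $<_\theta$ and $\to_\theta$ on the torus using the number $e^{-i\mu\cdot\theta}u(0)$. The circles on which an arrow occurs are *walls*.

Each normal form decomposes the solution space as $\bigoplus\mathcal H_{\phi,\kappa}$, where $\kappa\in\mathbb R^2$ is the imaginary part of a joint eigenvalue of $(L_1,L_2)$. Two exponents are in the same *$j$-class* if their difference has no pole in $\epsilon_j$.

Comparing two matrices (5) shows that their transition matrix is triangular for $<_\theta$. Its blocks within a $j$-class preserve $\kappa_j$, since the expansion of $\Phi^{-1}\Phi'$ has only integer powers of $\epsilon_j$.

If $\phi<_\theta\phi'<_\theta\phi''$ and the outer two exponents are in one $j$-class, then so is the middle one. Keeping only the blocks within $j$-classes therefore defines another Stokes system, $\operatorname{gr}_j\mathcal H$. On it, $\kappa_j$ acts as a morphism.

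Let $C$ be the triangular matrix with identity diagonal blocks that carries a normal form at $\theta=0$ to the splitting $\mathcal H^+$ on the diagonal circle. Put $\mathcal H^+_{\phi,\kappa}=C\mathcal H_{\phi,\kappa}$. Morphisms of systems preserve these pieces.

By Fact 1, the part $C_j$ of $C$ within $j$-classes gives the canonical splitting of $\operatorname{gr}_j\mathcal H$. Since $\kappa_j$ preserves that splitting,

$$C_j\kappa_j=\kappa_jC_j.\tag{12}$$

*Lemma 8:* On a sufficiently small quadrant, the following holds for every arc $\xi$ and solution $Y$. The entries of $Y\circ\xi$ lie in $\mathcal W$ if and only if $e^{-\phi}\epsilon^{i\kappa}$ is admissible along $\xi$ for every nonzero component of $Y$ in $\mathcal H^+_{\phi,\kappa}$.

*Proof (Lemma 8):* We first record a perturbation argument. Start with splittings on a circle that have the properties in Fact 1, and slightly change the arguments of the leading coefficients. The splittings remain local splittings, since $<_\theta$ is an open condition. Each singular direction breaks into a cluster, and its arrows are partitioned among the new directions.

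A unipotent block triangular group is the product, in any prescribed order, of the subgroups given by such a partition [32]. Factor each transition accordingly. The resulting family satisfies Fact 1. Hence the original splittings are canonical outside the clusters.

Apply this to the circles parallel to the diagonal. They are transverse to all walls, since $\mu\ge0$ and $\mu\ne0$. Their canonical splittings are therefore locally constant off the walls. Chambers adjacent to a point differ by a matrix supported on the arrows at that point.

After ramification, write $\xi_j\sim c_j\tau^{m_j}$ with $m_j\in\mathbb N$. If $m=0$, all solutions are analytic along $\xi$, and the claim is immediate.

If both $m_j$ are positive, the chamber splittings along the loop $\theta m$ satisfy Fact 1 for $\xi$. For small $\theta>0$, this loop lies in the same chamber as the diagonal. Thus $\mathcal H^+_{\phi,\kappa}$ has exponent $\phi\circ\xi$ and imaginary power $m\cdot\kappa$, which proves the claim.

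By symmetry, it remains to treat $m=(m_1,0)$. Merge each 1-class. The chamber splittings along $(m_1\theta,0^+)$ have the properties in Fact 1 for the coefficients $u(0)$. Along $\xi$, these coefficients are replaced by positive multiples of $u(0,c_2)$. This is a small perturbation on a small quadrant, uniformly in $m_1$, which only specifies a covering of the circle.

Consequently, the merged splitting $\mathcal H^+$ differs from the canonical splitting of $\xi$ at $0^+$ only by transitions at small positive singular directions. An arrow $\phi\to_\theta\phi'$ at such a direction has $\operatorname{Im}(\phi'-\phi)\to+\infty$ on the real axis. These transitions therefore preserve the admissible subspace. Finally, (12) shows that $\mathcal H^+_{\phi,\kappa}$ has imaginary power $m_1\kappa_1$ within its merged class. □

### B. Limits and Maximality

*Lemma 9:* If a real or complex balanced function has a real expansion (3), then every derivative of every coefficient restricts to $\mathcal W$ along every arc.

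*Proof (Lemma 9):* Differentiate and substitute the arc. This reduces the claim to a balanced $f(s,\tau)$.

Take a normal form at a point with $\tau$ infinitesimal and $s$ smaller than every power of $\tau$. One chart coordinate is smaller than every power of $\tau$ and cannot occur in the monomial for $\tau$. After absorbing units, we thus have

$$\tau=\epsilon_2^p,\qquad s=\epsilon_1^q\epsilon_2^{q'}.$$

The coefficients in $s$ and in $\epsilon_1$ are related by invertible triangular matrices over $\mathcal W$. It suffices to treat the coefficient of $\epsilon_1^r\log^k\epsilon_1$, with $r$ real.

Let $J_0$ be the class of exponents without a pole in $\epsilon_1$. Let $\mathcal G$ be the corresponding summand of $\operatorname{gr}_1\mathcal H$ on the circle $(0,\theta)$. In each normal form, send a column belonging to $J_0$ to this coefficient. The coefficient satisfies a differential equation in $\epsilon_2$, by the last paragraph of the proof of Lemma 2.

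A transition changes such a column by its $J_0$-block and by columns that are exponentially small in $\epsilon_1$. The coefficient maps therefore glue to a morphism $\pi$ from $\mathcal G$ to a solution space.

The walls of this summand do not depend on $\arg\epsilon_1$, so its splitting at $0^+$ is given by $C_1$. Hence $\pi$ sends $C_1\mathcal H_{\phi,\kappa}$ into $\mathcal D_{\phi(0,\cdot),\kappa_2}$. By (12), it vanishes on this piece unless $\kappa_1=0$.

Let $Y$ be the basis of derivatives of $f$. Its growth in $1/\epsilon_1$ is polynomial. Thus it has no component whose exponent has a pole in $\epsilon_1$ and a leading coefficient with negative real part. No other component outside $J_0$ is carried into $J_0$ by $C$. By uniqueness of expansions, the coefficient of $Y$ is therefore the image under $\pi$ of its canonical $J_0$-components.

By Lemma 8, those components are admissible along $(\epsilon_1,\epsilon_2)=(t^N,t)$. For large $N$ and $\phi\in J_0$, we have $\phi(t^N,t)=\phi(0,t)+O(1)$. The images of the components with $\kappa_1=0$ are therefore admissible. □

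*Proof (Theorem 2, Parts 1 and 2):* The real balanced functions form a closed class, by the chain rule and Lemma 9. Along an arc, the terms with smallest real exponent occur in conjugate pairs and are all admissible. Their phases must therefore vanish. The function has a real leading term and does not oscillate. Theorem 1 proves 1).

For 2), suppose that $(\mathbb R_{\rm bal},f)$ does not define $\mathbb Z$. Fix a real equation with real powers, and let $g\ne0$ be a definable real solution. We show that $g\in\mathcal W$.

By Lemma 1, $g$ has a single dominant exponent $a$, which is real. Let $g_a^\pm$ be its components in $\mathcal H_a^\pm$. Their difference lies in the space $\mathcal H_{>a}$ spanned by the pieces with $\operatorname{Re}\phi-a\to+\infty$. By triangularity, with sums restricted to these exponents,

$$\mathcal H_{>a}=\bigoplus_{\operatorname{Im}\phi>0}\mathcal H_\phi^+\ \oplus\bigoplus_{\operatorname{Im}\phi\le0}\mathcal H^-_\phi,$$

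where signs are taken for small $\tau>0$. Write $g_a^--g_a^+=w^+-w^-$ accordingly, and put

$$g_1=g_a^++w^+=g_a^-+w^-.$$

Conjugation exchanges $\mathcal H_\phi^-$ and $\mathcal H^+_{\bar\phi}$. Since all powers are real, both $g_1$ and its conjugate lie in $\mathcal W$. Hence $\operatorname{Re}g_1$ is balanced near zero and is definable.

The definable solution $g-\operatorname{Re}g_1$ is zero or has a strictly larger dominant exponent. There are finitely many exponents, so induction gives $g\in\mathcal W$. Applying this to the derivatives of $f$ along arcs shows that $f$ is balanced. □

### C. Parametric Integration

*Lemma 10:* Let $g(\tau,t)$ be holonomic on $(0,r)\times(0,1)$, with $\partial_tg$ balanced. For any arcs $t_0,t_1$ in $(0,1)$,

$$g(\tau,t_1(\tau))-g(\tau,t_0(\tau))\in\mathcal W.$$

*Proof (Lemma 10):* At a generic point, consider the systems formed by bases of the derivatives of $g$ and of $\partial_tg$. The solution space of the first maps onto that of the second. In a common chart, this map is onto on each piece $\mathcal H^+_{\phi,\kappa}$.

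Lift each component of the given solution of the second system to the same piece of the first. By Lemma 8, the lift gives a complex balanced $\tilde g$ near the point, with $\partial_t\tilde g=\partial_tg$.

Fix an infinitesimal $\tau$. Every $t$ between $t_0(\tau)$ and $t_1(\tau)$ either belongs to $\langle\tau\rangle$ or makes $(\tau,t)$ generic. By saturation, finitely many arcs cut the region between $t_0$ and $t_1$ into bands, on each of which some $g-c(\tau)$ is balanced.

This function has a Taylor expansion along both boundary arcs of its band. By Lemma 9, its two boundary values lie in $\mathcal W$. Subtracting them removes $c(\tau)$, and summing over the bands proves the claim. □

*Proof (Theorem 2, Part 3):* By cell decomposition and a semialgebraic change of variable, we may assume that $f$ is defined on $U\times(0,1)$. We freely remove semialgebraic sets of lower dimension from $U$. Put

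$$G(x,t)=\int_{1/2}^tf(x,s)\,ds.$$

By the elimination lemma of [33], [34], for each $j$ there is a nonzero operator $T_j(x,\partial_{x_j})$ with $T_jf=\partial_tg_j$. Here $g_j$ is a combination of derivatives of $f$, and all coefficients are polynomials. Then

$$T_jG=g_j(x,t)-g_j(x,1/2),\qquad\partial_tG=f.$$

Thus $G$ is holonomic of algebraic type. Lemma 10, applied to its $x$-derivatives over arcs in $U$, shows that $G$ is balanced.

Consider the endpoint $t=0$. The endpoint $t=1$ is treated in the same way. Outside a proper algebraic subset of $U$, the normal form holds after ramification, without blowing up, with $t$ as the only boundary variable [18], [20]. The coefficients of the exponents are algebraic in $x$. After a further subdivision, the real parts of the exponents have a fixed order.

If $G\ne0$, the proof of Lemma 2 now gives a nonzero real expansion of $e^aG$ with analytic coefficients. Since $G$ has a finite limit for almost every $x$, either $a\to+\infty$, or $a$ is bounded and all terms of the expansion are bounded. In both cases $G$ has a real expansion and converges, with all its $x$-derivatives, to an analytic function $c(x)$.

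For each $j$, the function $G$ is annihilated by an operator $\sum_lp_l(x,t)\partial_{x_j}^l$ with polynomial coefficients not all divisible by $t$. Letting $t\to0$ shows that $c$ is holonomic of algebraic type. By Lemma 9, it is balanced. The integral is the difference of the two endpoint limits. □

## V. Application to PCPs

### A. Tameness of the Probabilistic Constraint

*Assumption 1:* The set $\mathcal U$ is compact and semialgebraic. The cost $J$ is continuous and semialgebraic. The constraint $h$ is semialgebraic and continuous in $u$.

*Assumption 2:* The density $p_\delta$ is holonomic of algebraic type on a dense open semialgebraic subset of $\mathbb R^{n_\delta}$.

*Theorem 3:* Suppose that Assumption 2 holds.

1) If $p_\delta$ is balanced, then, for every program satisfying Assumption 1, $F(\gamma,u)$ and $Q^{1-\alpha}(u)$ are definable in $\mathbb R_{\rm bal}$, jointly in their arguments.
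2) If $p_\delta$ has real powers and is not balanced, then $\mathbb Z$ is definable over $\mathbb R_{\rm bal}$ from the probability function of the linear constraint $u_0\delta\le u'$, where $(u_0,u')\in[-1,1]^{1+n_\delta}$.

*Proof (Theorem 3):* For 1), identify a semialgebraic cell of parameters $(\gamma,u)$ with a Euclidean space. The nonnegative integrand $p_\delta\,\mathbf 1\{\max_jh_j\le\gamma\}$ is balanced of algebraic type on a dense open semialgebraic set. By Tonelli's theorem and repeated use of Theorem 2(3), $F$ is balanced on a dense open semialgebraic subset of the cell. Induction on dimension handles the complement. The quantile is definable from $F$.

For 2), the given probability function defines the distribution function of $\delta$. The density is a limit of box averages on its domain, so it is definable too. Theorem 2(2) applies. □

*Corollary 1:* Suppose that Assumptions 1 and 2 hold and that $p_\delta$ is balanced.

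1) The sets $\mathcal U_\alpha$ have finitely many homeomorphism types. Their numbers of components and the numbers of locally optimal values of (1) are bounded independently of $\alpha$.
2) The function equal to $J$ on $\mathcal U_\alpha$ and $+\infty$ elsewhere has the KL property.
3) For all but finitely many $\alpha$ with $\mathcal U_\alpha\ne\emptyset$, the Hausdorff distance satisfies $d_H(\mathcal U_{\alpha-\eta},\mathcal U_{\alpha+\eta})\le C\eta$ for small $\eta>0$.
4) Fix such an $\alpha$, and suppose that $F$ is Lipschitz in $\gamma$, uniformly in $u$. Let $\hat H$ be uniformly within $\epsilon_H$ of the empirical quantile of $N$ independent samples. With probability at least $1-\beta$,

$$d_H\big(\{u\in\mathcal U:\hat H(u)\le0\},\ \mathcal U_\alpha\big)\le C'\left(\epsilon_H+\sqrt{\frac{\log(2/\beta)}N}\right),\tag{13}$$

provided that the right-hand side is sufficiently small. The constants depend on the program and on $\alpha$.

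*Proof (Corollary 1):* The set of locally optimal values is definable and countable, hence finite. Definable triviality and uniform finiteness [5] give 1). Definable lower semicontinuous functions have the KL property [7], which gives 2).

The map $u\mapsto[1-F(0,u),\infty)$ on $\mathcal U$ has a closed definable graph. By [8], outside a finite set of values $\alpha$, it is metrically regular at every point of the fiber $\mathcal U_\alpha$. Compactness gives 3).

The events $\{\delta:\max_jh_j(u,\delta)\le\gamma\}$ form a Vapnik–Chervonenkis class [5]. The empirical distribution function is therefore uniformly within $O(\sqrt{\log(2/\beta)/N})$ of $F$, with probability at least $1-\beta$. On this event, $\{\hat H\le0\}$ lies between $\mathcal U_{\alpha-\eta}$ and $\mathcal U_{\alpha+\eta}$, where $\eta$ is a constant multiple of the bracket in (13). Part 3) completes the proof. □

### B. Examples and Discussion

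Every density given piecewise by $e^q\prod b_j^{r_j}$, with semialgebraic $q,b_j$ and real $r_j$, is balanced of algebraic type. This includes the normal, gamma, beta, Student, Pareto, Dirichlet, Wishart, and inverse Gaussian densities with arbitrary real parameters, and Weibull densities with rational shape. Products, semialgebraic truncations, finite mixtures, marginals, and convolutions remain in the class. For all these laws, Corollary 1(3) verifies the strict feasibility assumption of [4] at all but finitely many feasible risk levels.

Holonomy alone is not sufficient. Let $\delta_1$ have density $\frac23e^{-t}(1+\sin t)$ on $t>0$. Let $\delta_2$ be standard exponential and $\delta_3$ uniform on $[0,1]$, all independent. Require $u\delta_1\ge1$ when $\delta_3\le3/5$, and $u\delta_2\le1$ otherwise. For $0<u\le1$,

$$F(0,u)=\frac25+\frac15e^{-1/u}\left(\sin\frac1u+\cos\frac1u\right),$$

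so $\mathcal U_{3/5}$ has infinitely many components.

The negative part of Theorem 3 is relative to $\mathbb R_{\rm bal}$. An unbalanced function may belong to a different o-minimal structure, as the incompatible solutions in [17] illustrate. Theorem 1 covers those cases as well.

## VI. Conclusion

A family of holonomic functions is either o-minimal over $\mathbb R_{\rm an,exp}$ or defines the integers, and oscillation along arcs separates the two cases. Balanced functions form an o-minimal class whose members of algebraic type are closed under integration. Among holonomic densities of algebraic type with real powers, balance is exactly the condition under which all semialgebraic probabilistic constraints are definable in the resulting structure. The finiteness bounds obtained here are not effective, and nonholonomic densities such as the lognormal are not covered.

## References

[1] A. Charnes and W. W. Cooper, "Chance-constrained programming," *Manage. Sci.*, vol. 6, 1959.

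[2] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM J. Optim.*, vol. 19, 2008.

[3] A. Peña-Ordieres, J. R. Luedtke, and A. Wächter, "Solving chance-constrained problems via a smooth sample-based nonlinear approximation," *SIAM J. Optim.*, vol. 30, 2020.

[4] X. Shen, T. Ouyang, N. Yang, and J. Zhuang, "Sample-based neural approximation approach for probabilistic constrained programs," *IEEE Trans. Neural Netw. Learn. Syst.*, doi: 10.1109/TNNLS.2021.3102323.

[5] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[6] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.

[7] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM J. Optim.*, vol. 18, 2007.

[8] A. D. Ioffe, "A Sard theorem for tame set-valued mappings," *J. Math. Anal. Appl.*, vol. 335, 2007.

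[9] G. Comte, J.-M. Lion, and J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques," *Illinois J. Math.*, vol. 44, 2000.

[10] R. Cluckers and D. J. Miller, "Stability under integration of sums of products of real globally subanalytic functions and their logarithms," *Duke Math. J.*, vol. 156, 2011.

[11] T. Kaiser, "First order tameness of measures," *Ann. Pure Appl. Logic*, vol. 163, 2012.

[12] T. Kaiser and J. Ruppert, "Asymptotics of parameterized exponential integrals given by Brownian motion on globally subanalytic sets," arXiv:1710.07085.

[13] P. Speissegger, "The Pfaffian closure of an o-minimal structure," *J. Reine Angew. Math.*, vol. 508, 1999.

[14] L. van den Dries and P. Speissegger, "The field of reals with multisummable series and the exponential function," *Proc. London Math. Soc.*, vol. 81, 2000.

[15] B. Bakker and S. Mullane, "Definable structures on flat bundles," *Bull. London Math. Soc.*, vol. 55, 2023.

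[16] C. Miller, "Expansions of o-minimal structures on the real field by trajectories of linear vector fields," *Proc. Amer. Math. Soc.*, vol. 139, 2011.

[17] J.-P. Rolin, F. Sanz, and R. Schäfke, "Quasi-analytic solutions of analytic ordinary differential equations and o-minimal structures," *Proc. London Math. Soc.*, vol. 95, 2007.

[18] K. S. Kedlaya, "Good formal structures for flat meromorphic connections, II: Excellent schemes," *J. Amer. Math. Soc.*, vol. 24, 2011.

[19] T. Mochizuki, *Wild Harmonic Bundles and Wild Pure Twistor D-Modules*, Astérisque, vol. 340, 2011.

[20] C. Sabbah, *Introduction to Stokes Structures*, Lecture Notes in Math., vol. 2060. Springer, 2013.

[21] P. Boalch, "Topology of the Stokes phenomenon," arXiv:1903.12612.

[22] J.-M. Lion, "Finitude simple et structures o-minimales," *J. Symbolic Logic*, vol. 67, pp. 1616–1622, 2002.

[23] A. J. Wilkie, "A theorem of the complement and some new o-minimal structures," *Selecta Math.*, vol. 5, 1999.

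[24] A. G. Khovanskii, *Fewnomials*. Amer. Math. Soc., 1991.

[25] J. Ax, "On Schanuel's conjectures," *Ann. Math.*, vol. 93, 1971.

[26] D. Blázquez-Sanz, G. Casale, J. Freitag, and J. Nagloo, "A differential approach to Ax–Schanuel, I," arXiv:2102.03384.

[27] A. Parusiński, "Subanalytic functions," *Trans. Amer. Math. Soc.*, vol. 344, 1994.

[28] L. van den Dries, A. Macintyre, and D. Marker, "The elementary theory of restricted analytic fields with exponentiation," *Ann. Math.*, vol. 140, 1994.

[29] L. van den Dries and A. H. Lewenberg, "T-convexity and tame extensions," *J. Symbolic Logic*, vol. 60, 1995.

[30] A. Fornasiero, P. Hieronymi, and C. Miller, "A dichotomy for expansions of the real field," *Proc. Amer. Math. Soc.*, vol. 141, 2013.

[31] M. van der Put and M. F. Singer, *Galois Theory of Linear Differential Equations*. Springer, 2003.

[32] A. Borel, *Linear Algebraic Groups*, 2nd ed. Springer, 1991.

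[33] L. Lipshitz, "The diagonal of a D-finite power series is D-finite," *J. Algebra*, vol. 113, 1988.

[34] D. Zeilberger, "A holonomic systems approach to special functions identities," *J. Comput. Appl. Math.*, vol. 32, 1990.
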